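# Block size and iteration count for the trace minimization method with a single shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the single shift strategy of Sameh and Tong, in which the shift is the smallest Ritz value minus its residual norm. Arithmetic and inner solves are exact, and no Ritz pair is locked. If no eigenvalue has multiplicity above $n-s$, the iteration with block size $s$ finds the $s$ smallest eigenvalues from almost every start if and only if $\lambda_{j+s-1}-\lambda_j>\lambda_j-\lambda_{j-1}$ whenever $\lambda_{j+s-1}>\lambda_1$. The least such $s$ is 3 for equally spaced eigenvalues, and $\log_2 n+O(1)$ in probability for independent uniform ones. This convergence can be extraordinarily slow. For a polynomially conditioned pencil with eigenvalues $1,\dots,n$ and a Gaussian start with $s=3$, the iteration count is, with high probability, at least a tower of twos of height $\lfloor n/2\rfloor-2$. Without shifts it is $O(\log n)$. For rules that may subtract up to the whole block residual norm, we give examples with a doubly exponential lower bound, and a randomized rule with a doubly exponential upper bound on them.

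*MSC:* 65F15

*Keywords:* Trace minimization; Shifting strategy; Unstable convergence; Block size; Lower bound

## 1. Introduction

Consider computing the smallest eigenvalues of

$$Ax=\lambda Bx, \tag{1.1}$$

with $A$, $B$ real symmetric of order $n$ and $B$ positive definite. The trace minimization method of Sameh and Wisniewski [14] does this by iterating on a subspace of dimension $s$. For positive definite $A$ and exact inner solves it generates the subspaces of simultaneous iteration, and its $i$th Ritz vector converges at the rate $\lambda_i/\lambda_{s+1}$ [13, Theorem 2.2].

To improve this rate, Sameh and Tong [13, Section 4.1] replace $A$ at step $k$ by $A-\sigma_kB$. Until an eigenpair has been accepted, their shift is

$$\sigma_k=\theta_{k,1}-\omega\|r_k\|_{B^{-1}} \tag{1.2}$$

with $\omega=1$. Here $\theta_{k,1}$ is the smallest Ritz value and $r_k$ is its residual. When $\theta_{k,1}$ belongs to a cluster, they use the residual matrix of the cluster. The shift is a heuristic lower bound for $\lambda_1$, and they point out the danger of *unstable convergence*, Rutishauser's term [12] for convergence to unwanted eigenvalues. We ask how much of their global convergence theory can be extended to this strategy.

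For $s=1$ and $\omega=0$ the method is the Rayleigh quotient iteration. By the work of Parlett and Kahan (see [11, Chapter 4]) and of Batterson and Smillie [5], it converges from almost every start, but to any eigenvalue. Szyld [15] and Beattie and Fox [6] steer it with information about a target interval. The block version of Absil et al. [2] converges cubically near an isolated invariant subspace, wanted or not. Other methods control the limit by additional means: Sturm sequence checks [4], a trust region [1], or shifts that provably stay outside the spectrum [8]. The general theory of subspace iteration with varying shifts, due to Watkins and Elsner [16], gives convergence once the accumulated shifts are known to favor the wanted eigenvalues. We know of no earlier result that decides when the shifts (1.2) do so globally.

We show that the deciding condition is

$$\lambda_{j+s-1}-\lambda_j>\lambda_j-\lambda_{j-1}\quad\text{for all } 2\le j\le n-s+1 \text{ with } \lambda_{j+s-1}>\lambda_1. \tag{1.3}$$

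Under (1.3), a generic block descends to the bottom of the spectrum for *any* bounded shifts $\sigma_k\le\theta_{k,1}$ that avoid the eigenvalues, even if they lie deep inside the spectrum. If (1.3) fails, no value of $\omega$ prevents misconvergence on a set of positive measure.

We then show that the descent can take a number of steps that is a tower of exponentials in $n$. While the block waits at an unwanted eigenvalue, the shifts converge to that eigenvalue quadratically. Its eigenvector is amplified so strongly that removing it later takes exponentially longer than the wait itself.

All results concern exact arithmetic and exact inner solves, without locking, appended random vectors or expanding subspaces. They therefore do not conflict with the experiments in [13], which use truncated conjugate gradient solves.

Section 2 describes the iteration. Section 3 proves the convergence criterion and evaluates it for several spectra. Section 4 bounds the number of iterations.

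We denote the $B$-orthonormal eigenvectors by $x_i$, order the eigenvalues as $\lambda_1\le\dots\le\lambda_n$, and put $L=\lambda_n-\lambda_1$. Our running example is the spectrum

$$\lambda_i=i,\qquad 1\le i\le n, \tag{1.4}$$

which for $n=100$ is that of the test problem in [13].

## 2. The trace minimization method with a single shift

We work in the basis $x_1,\dots,x_n$. Then $B=I$, $A=\operatorname{diag}(\lambda_i)$, and the $B^{-1}$-norms become 2-norms.

For a block $X$ of Ritz vectors, the exact correction $\Delta$ of [13] satisfies $X^{\mathrm T}\Delta=0$, and the columns of $(A-\sigma I)(X-\Delta)$ lie in $\operatorname{span}X$. Hence $X-\Delta$ spans $(A-\sigma I)^{-1}\operatorname{span}X$. We take this as the definition of a step.

**Algorithm 1.** Single shift trace minimization with exact inner solves.

Choose a subspace $\mathcal X_0$ of dimension $s<n$.

For $k=0,1,2,\dots$, do

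1. Compute the Ritz values $\theta_{k,1}\le\dots\le\theta_{k,s}$ and orthonormal Ritz vectors $X_k$ of $\mathcal X_k$.
2. Form $R_k=AX_k-X_k\operatorname{diag}(\theta_{k,i})$, with first column $r_k$.
3. Select a shift $\sigma_k$.
4. Set $\mathcal X_{k+1}=(A-\sigma_kI)^{-1}\mathcal X_k$.

End for

A *run* is an infinite sequence of such steps in which no shift is an eigenvalue. For $\omega\ge0$ we consider two classes of shifts:

$$\theta_{k,1}-\omega\|R_k\|\le\sigma_k\le\theta_{k,1}, \tag{2.1}$$

$$\theta_{k,1}-\omega\|r_k\|\le\sigma_k\le\theta_{k,1}. \tag{2.2}$$

For $\omega=1$ the left endpoints are the bounds (4.4) and (4.5) of [13]. Class (2.1) contains (2.2) and the cluster variant of (1.2).

We use the standard graph coordinates for subspace iteration, as in [16]. Let $J$ be a set of $s$ indices whose rows in a basis of $\mathcal X$ are independent. The *basis normalized on $J$* is the basis $Z=(z_l)_{l\in J}$ in which these rows form the identity. Its other rows form a matrix $F=(f_{il})$, $i\notin J$, $l\in J$. Step 4 acts by

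$$f_{il}\ \longmapsto\ \frac{\lambda_l-\sigma_k}{\lambda_i-\sigma_k}\,f_{il}. \tag{2.3}$$

The next lemma collects routine perturbation estimates.

**Lemma 2.1.**

(a) *If $Z^{\mathrm T}Z\ge I_s$ and $Z+E$ has rank $s$, the ordered Ritz values and the block residual norms of $\operatorname{span}Z$ and $\operatorname{span}(Z+E)$ differ by at most $2L\|E\|$.*

(b) *In a normalized basis, $|\lambda_i-\lambda_l|\,|f_{il}|\le(1+\|F\|^2)\|R\|$.*

(c) *Let $\mu\in[\lambda_1,\lambda_n]$, and let $\|(A-\mu I)y\|\le\eta\|y\|$ on a subspace of $\mathcal X$ of dimension $d\ge1$. Suppose that $\gamma>0$, $\eta\le\gamma/2$ and, if $d<s$, $\theta_{d+1}\ge\mu+\gamma$. Then $|\theta_1-\mu|$ and $\|r\|$ are at most $2\eta(1+L/\gamma)$.*

**Proof.** Let $P$ be the orthogonal projector onto the subspace.

(a) The two projectors differ by at most $\|E\|$. The numbers $\theta_i-\lambda_1$ are the $s$ largest eigenvalues of $P(A-\lambda_1I)P$, and $\|R\|=\|(I-P)(A-\lambda_1I)P\|$.

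(b) With the indices in $J$ ordered first, the rows of $N=[-F\ \ I]$ are orthogonal to $\mathcal X$. The matrix $NAZ=N(I-P)APZ$ has entries $(\lambda_i-\lambda_l)f_{il}$, and $\|N\|\,\|Z\|=1+\|F\|^2$.

(c) Split $y=y'+y''$ along the first $d$ and the remaining Ritz vectors. Then $\gamma\|y''\|\le\|P(A-\mu I)y\|\le\eta\|y\|$, so $\|y'\|\ge\|y\|/2$. Thus $y\mapsto y'$ is a bijection onto the span of the first $d$ Ritz vectors. Choose $y$ so that $y'$ is the first Ritz vector. Then $\|y\|\le2$ and

$$\big((\theta_1-\mu)^2+\|r\|^2\big)^{1/2}=\|(A-\mu I)y'\|\le2\eta+2L\eta/\gamma.\qquad\square$$

**Lemma 2.2.** *Suppose no eigenvalue has multiplicity above $n-s$, and fix $\omega\ge0$. For almost every $\mathcal X_0$, rule (1.2) defines a unique run.*

**Proof.** We use two classical facts. Along a real analytic curve of subspaces parametrized by $\mathbb R$, the Ritz pairs can be labeled analytically (Rellich's theorem [10, Chapter II]). A semialgebraic set with empty interior has deficient dimension, and taking preimages under a semialgebraic map with finite fibers does not increase dimension [7].

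Let $\mathcal N$ be the semialgebraic set of subspaces for which $\theta_1$ is multiple or the shift is an eigenvalue. We first show that it has empty interior.

By the assumption on multiplicities, a generic subspace contains no eigenvector, and so has $r\ne0$. Moving its first Ritz vector slightly along $-r$ lowers $\theta_1$. By interlacing, $\theta_2$ stays at or above the old $\theta_1$. Hence $\theta_1$ is simple on a dense open set.

Suppose the shift equals an eigenvalue $\lambda$ on an open part of that set. Join a point of this part by a geodesic to an invariant subspace not involving $\lambda$. Some analytic Ritz pair then satisfies $(\theta-\lambda)^2=\omega^2\|r\|^2$ along the whole geodesic. This is false at the invariant subspace. So $\mathcal N$ has empty interior.

Outside $\mathcal N$, one step is a semialgebraic map $\Phi$. If $\Phi(\mathcal X)=\mathcal Y$, then $\mathcal X=(A-tI)\mathcal Y$, where $t$ is the shift of $\mathcal X$. The curve $t\mapsto(A-tI)\mathcal Y$ has polynomial Plücker coordinates, and after their common factors are removed it is analytic on $\mathbb R$. For each of its Ritz pairs, $(\theta(t)-t)^2-\omega^2\|r(t)\|^2$ is analytic and is positive for large $|t|$, so it has finitely many zeros. Thus $\Phi$ has finite fibers, and $\bigcup_k\Phi^{-k}(\mathcal N)$ is a null set. $\square$

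## 3. Stable convergence

### 3.1. A convergence result

For a fixed shift it is classical that $\lambda_1,\dots,\lambda_s$ are favored when the shift lies below the midpoint of $\lambda_1$ and $\lambda_{s+1}$. Condition (1.3) says that $\lambda_j$ lies below the midpoint of $\lambda_{j-1}$ and $\lambda_{j+s-1}$. This lets us remove the eigenvalues one at a time from the top.

**Theorem 3.1.** *Assume (1.3), and let every $s$ consecutive rows of a basis of $\mathcal X_0$ be independent. In every run whose shifts are bounded below and satisfy $\sigma_k\le\theta_{k,1}$, we have $\theta_{k,i}\to\lambda_i$ for $1\le i\le s$.*

**Proof.** Let $H_m$ be the assertion that each accumulation point of $(\mathcal X_k)$ lies in an $m$-dimensional invariant subspace with eigenvalues $\lambda_1,\dots,\lambda_m$. Clearly $H_n$ holds, and $H_s$ gives the theorem.

Assume $H_m$ with $m>s$. If $\lambda_m=\lambda_1$, then $H_s$ follows at once. Otherwise put $j=m-s+1$. The Courant–Fischer theorem and (1.3) give

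$$\limsup_k\sigma_k\le\limsup_k\theta_{k,1}\le\lambda_j<\tfrac12(\lambda_{j-1}+\lambda_m).$$

Let $p$ be the largest index with $\lambda_p<\lambda_m$, so that $j\le p\le m-1$. Since the shifts are bounded,

$$\limsup_k\frac{|\lambda_l-\sigma_k|}{|\lambda_m-\sigma_k|}<1,\qquad j-1\le l\le p.$$

Normalize the basis on $\{j-1,\dots,m-1\}$. By (2.3), the components of $z_{j-1},\dots,z_p$ in the eigenspace $\mathcal E$ of $\lambda_m$ tend to zero. The matrix formed by these columns has singular values at least 1. Therefore every accumulation point $\mathcal X$ contains a subspace of dimension $p-j+2$ orthogonal to $\mathcal E$.

The projection of $\mathcal X$ on $\mathcal E$ thus has dimension at most $s-(p-j+2)=m-1-p$. By $H_m$, $\mathcal X$ lies in the sum of this projection and $\operatorname{span}\{x_1,\dots,x_p\}$. This proves $H_{m-1}$. $\square$

### 3.2. Unstable convergence

**Theorem 3.2.** *Suppose (1.3) fails, and fix $\omega\ge0$. There are an eigenvalue $\mu>\lambda_1$ and a nonempty open set of starts from which every run satisfying (2.2) has $\theta_{k,1}\to\mu$ and $r_k\to0$. If an inequality in (1.3) is strictly reversed, the same holds for (2.1), and $R_k\to0$.*

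**Proof.** Let (1.3) fail at $j$. We may assume $\lambda_{j-1}<\lambda_j$. Indeed, otherwise $\lambda_{j+s-1}=\lambda_j>\lambda_1$, and we replace $j$ by the first index of this eigenvalue.

Put $\mu=\lambda_j$ and normalize on $J=\{j,\dots,j+s-1\}$. Then

$$|\lambda_l-\mu|\le|\lambda_i-\mu|,\qquad l\in J,\ i\notin J. \tag{3.1}$$

Entries with $\lambda_i=\lambda_l$ do not change under (2.3). For all other entries $\lambda_i\ne\mu$. If $\sigma_k$ is near $\mu$, their multipliers have modulus at most $1+C|\sigma_k-\mu|$, and at most $C|\sigma_k-\mu|$ when $\lambda_l=\mu$. Here $C$ denotes constants depending on the spectrum and $\omega$.

Let $\xi_k$ be the Frobenius norm of the entries with $\lambda_l=\mu\ne\lambda_i$. While $\|F_k\|$ is small, Lemma 2.1(a) puts the Ritz values near the $\lambda_l$, $l\in J$. Lemma 2.1(c), applied to the span of the columns with $\lambda_l=\mu$, then bounds $|\theta_{k,1}-\mu|$, $\|r_k\|$ and $|\sigma_k-\mu|$ by $C\xi_k$. Hence

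$$\xi_{k+1}\le C\xi_k^2,\qquad \|F_{k+1}\|_{\mathrm F}\le(1+C\xi_k)\|F_k\|_{\mathrm F}.$$

For sufficiently small $F_0$, induction gives $\xi_k\le2^{-k}\xi_0$ and $\|F_k\|_{\mathrm F}\le2\|F_0\|_{\mathrm F}$. This proves the first assertion.

For the second, let $\xi_k$ instead be the norm of all entries with $\lambda_i\ne\lambda_l$. Deleting them leaves an invariant subspace, so $|\theta_{k,1}-\mu|$ and $\|R_k\|$ are at most $2L\xi_k$. Inequality (3.1) is now strict for these entries. If $\xi_0$ is small, they therefore contract by a fixed factor at every step. $\square$

Combining Lemma 2.2 with the two theorems gives the criterion.

**Corollary 3.3.** *Suppose no eigenvalue has multiplicity above $n-s$, and fix $\omega\ge0$. With rule (1.2), $\theta_{k,i}\to\lambda_i$ for $1\le i\le s$ from almost every start if and only if (1.3) holds.*

Even convergence to an invariant subspace, established without shifts in [13, Theorem 3.4], can fail. Take (1.4) with $s=2$ in the first part of the last proof. The multipliers of $f_{j-1,j+1}$ have modulus $1+O(\xi_k)$, so this entry, if initially nonzero, stays away from zero. By Lemma 2.1(b), so does $\|R_k\|$.

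### 3.3. Choosing the block size

If (1.3) holds for $s$, it holds for $s+1$. Let $s_*$ be the least block size for which it holds, the condition being empty for $s=n$. Table 1 lists some values.

**Table 1.** The least block size satisfying (1.3), for $n\ge4$.

| Spectrum | $s_*$ |
|---|---|
| Positive, strictly increasing gaps | $2$ |
| Equally spaced, as in (1.4) | $3$ |
| $\operatorname{tridiag}(-1,2,-1)$ | $3$ |
| Five-point Dirichlet Laplacian on a square grid | $>\sqrt n$ |
| $\lambda_i=2-2^{-i}$ | $n$ |

Only the third and fourth rows need comment. In the third, with $\tau=\pi/(n+1)$, the gap $\lambda_j-\lambda_{j-1}$ is proportional to $\sin t$, where $t=(n-j+\frac32)\tau$. For $j\le n-2$ we have $t\ge7\tau/2$, and concavity gives

$$\sin(t-\tau)+\sin(t-2\tau)\ge(2-3\tau/t)\sin t>\sin t.$$

So $s=3$ suffices, whereas $s=2$ fails at $j=n-1$. In the fourth row, the eigenvalue 4 has multiplicity $\sqrt n$.

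For irregularly spaced eigenvalues the threshold is logarithmic.

**Theorem 3.4.** *Let the eigenvalues be $n$ independent uniform points of an interval, arranged in order. For $2\le s<n$,*

$$\big|\Pr(s_*\le s)-\exp\big(-(n-s)2^{1-s}\big)\big|\le16\,ns\,4^{-s}.$$

*In particular, $s_*-\log_2n$ is bounded in probability.*

**Proof.** Up to a common factor, the gaps are independent standard exponential variables $E_j$. Condition (1.3) fails at $j$ on the event

$$V_j=\{E_j\ge E_{j+1}+\dots+E_{j+s-1}\},$$

which has probability $p=2^{1-s}$. For $1\le l<s$, integrating first over $E_j$ and then over $E_{j+l}$ gives

$$\Pr(V_j\cap V_{j+l})=2^{-l}\,4^{-(s-1-l)}\,3^{-l}=(2/3)^lp^2.$$

Moreover, $V_j$ is independent of the family of $V_i$ with $|i-j|\ge s$. For such events, the Poisson approximation theorem [3, Theorem 1] bounds the difference between the probability that none occurs and $\exp(-\sum_j\Pr V_j)$ by

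$$\sum_{|i-j|<s}\Pr V_i\,\Pr V_j+\sum_{0<|i-j|<s}\Pr(V_i\cap V_j).$$

This is at most $4nsp^2$. For the last assertion, take $s=\lfloor\log_2n\rfloor+t$, let $n\to\infty$, and then let $t\to\pm\infty$. $\square$

## 4. The number of outer iterations

Write $\mathcal X_0=\operatorname{span}(\operatorname{diag}(w_i)G)$ with positive *weights* $w_i$. Suppose that the $s\times s$ minors of $G$ are nonzero and that the ratios of their moduli are at most $K$. At step $k$, divide $w_i$ by $|\lambda_i-\sigma_k|$. By Cramer's rule and (2.3), every normalized basis satisfies, at every step,

$$K^{-1}w_i/w_l\le|f_{il}|\le Kw_i/w_l. \tag{4.1}$$

### 4.1. Lower bounds

Fix $q\in(\frac12,\frac32]$, and let $s\ge2$ be the integer for which

$$d:=q+\dots+q^{s-2}\le1<q+\dots+q^{s-1}, \tag{4.2}$$

where $d=0$ if $s=2$. Every $s\ge2$ occurs for some $q$ with $d<1$. The number $D=1+q+\dots+q^{s-1}$ lies in $(2,3]$.

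Let $n\ge2s$, and let the gaps $g_j=\lambda_j-\lambda_{j-1}>0$ satisfy $g_{j+1}=qg_j$. Then $s=s_*$. Spectrum (1.4) is the case $q=1$, $s=3$. Choose the initial weights

$$w_1=\dots=w_{n-s}=\varepsilon,\qquad w_{n-s+1}=\dots=w_n=1. \tag{4.3}$$

Finally, set

$$\Gamma=\frac{nKL}{\min_jg_j},\qquad h=\Big\lfloor\frac{n-s-1}{s-1}\Big\rfloor,$$

and define $\operatorname{tow}(0)=1$, $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$.

**Theorem 4.1.** *In this setting there is a constant $C(q)$ with the following property. If $\varepsilon\le\Gamma^{-C(q)}$, every run satisfying (2.1) with $\omega=1$ has $\theta_{k,i}\to\lambda_i$ for $1\le i\le s$. Nevertheless,*

$$\theta_{k,1}>\tfrac12(\lambda_1+\lambda_2) \tag{4.4}$$

*holds*

(a) *for all $k<2^{2^h}$, if $d<1$;*

(b) *for all $k<\operatorname{tow}(h)$, if $\sigma_k\ge\theta_{k,1}-\|r_k\|$ whenever $\theta_{k,2}-\theta_{k,1}>2\|R_k\|$.*

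Part (b) covers the Ritz shift and rule (1.2) with $\omega=1$. It also covers the cluster variant, provided Ritz values more than $2\|R_k\|$ apart are not treated as neighbors in a cluster.

We prepare the proof with a lemma that describes one move of the block. In this subsection, $c$ and $C$, with or without subscripts, are positive constants depending only on $q$. We put $\delta=\Gamma^{-C_0}$, with $C_0$ large enough that $\Gamma^2\sqrt\delta$ is below each of the finitely many constants required.

For $2\le j\le n-s+1$, write $m=j+s-1$ and $J=\{j,\dots,m\}$. We say that the weights are in *state $(j,a)$* if

$$w_1\le\dots\le w_{j-1}\le e^{-a}\min_{l\in J}w_l,\qquad w_i\le\delta\min_{l\in J}w_l\quad(i>m).$$

**Lemma 4.2.** *There are constants $c_1<1$ and $C_1$ such that, in case (a) or (b), a run in state $(j,a)$ with $a\ge C_1\ln(1/\delta)$ continues as follows.*

(i) *First comes a "wait" of $T_j\ge a/3$ steps, with $|\sigma_k-\lambda_j|\le g_j/4$. At its end,*

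$$w_1\le\dots\le w_{j-1},\qquad w_{j-1}>\delta w_m,\qquad w_{j-1}\le e^{-\psi(T_j)}w_j,$$

*where $\psi(T)=c_1T^2$ in case (a) and $\psi(T)=(3/2)^T$ in case (b).*

(ii) *If $j\ge3$, next comes an "exchange" of at most $T_j$ steps, with*

$$\lambda_{j-2}+0.03\,g_j\le\sigma_k\le\lambda_j+g_j/4.$$

*At its end the weights are in state $(j-1,c_1T_j)$.*

*Inequality (4.4) holds at all these steps.*

**Proof.** Scale the spectrum so that $g_j=1$, and put $J^-=J\setminus\{m\}$. Define

$$\alpha=\frac{w_{j-1}}{w_m},\qquad \beta=\max_{l\in J^-}\frac{w_{j-1}}{w_l},\qquad u=\max_{i>m,\ l\in J}\frac{w_i}{w_l},\qquad \xi=\max_{i\notin J}\frac{w_i}{w_j},$$

with $u=0$ if $m=n$.

*The wait.* It lasts as long as $\alpha\le\delta$. We show by induction that the relations

$$w_1\le\dots\le w_{j-1},\qquad\beta\le\delta^2,\qquad u\le\delta \tag{4.5}$$

hold throughout the wait and at its end. They imply $\xi\le\max(\beta,u)\le\delta$.

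By (4.1) and Lemma 2.1(a), the errors $|\theta_{k,i}-\lambda_{j+i-1}|$ and the norm $\|R_k\|$ are at most $2\Gamma\max(\alpha,\beta,u)$. This gives (4.4), and it shows that $\rho:=|\sigma_k-\lambda_j|$ satisfies

$$\rho\le4\Gamma\max(\alpha,\beta,u)\le4\Gamma\delta. \tag{4.6}$$

Recall that $\lambda_j-\lambda_{j-1}=1$, $\lambda_{m-1}-\lambda_j=d$ and $\lambda_m-\lambda_j=D-1\in(1,2]$. A step therefore preserves the ordering in (4.5), and it multiplies

- $\alpha$ by a factor in $[1+c,3]$;
- $u$, and $w_{j-2}/w_{j-1}$ if $j\ge3$, by at most $1-c$;
- $\beta$ by at most $(d+\rho)/(1-\rho)\le d+4\rho$;
- $\xi$ by at most $2\rho$.

In case (a), $d+4\rho\le1-c$, so (4.5) persists.

In case (b), we have $\theta_{k,2}-\theta_{k,1}>2\|R_k\|$, so the additional restriction on the shift applies. Use Lemma 2.1(c) with the column $z_j$, $\eta=\Gamma\xi$ and $\gamma=1/4$. It gives $\rho\le20\Gamma^2\xi$. The next value of $\xi$ is thus at most $40\Gamma^2\xi^2\le\xi^{3/2}\le\xi/2$. Hence $\beta$ grows in total by a factor of at most $\exp(160\Gamma^2\delta)\le2$. Initially $\beta\le e^{-a}\le\delta^2/2$, so (4.5) persists here too.

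Since $\alpha$ grows geometrically, the length $T=T_j$ of the wait is finite. From $3^Te^{-a}>\delta$ we get $T\ge a/3$. At the end, $\delta<\alpha\le3\delta$.

It remains to bound the final value of $\xi$, which is at least $w_{j-1}/w_j$. In case (b) it is at most $\delta^{(3/2)^T}\le e^{-\psi(T)}$. In case (a), at step $t=0,\dots,T-1$ of the wait,

$$\alpha\le\delta(1+c)^{-(T-1-t)},\qquad \beta,u\le\delta(1-c)^t.$$

By (4.6), $2\rho\le\exp(-c\min(t,T-1-t))$, after decreasing $c$. Multiplying these factors gives $\xi\le e^{-c_1T^2}$.

*The exchange.* It lasts until $\alpha\ge1/\delta$. We show that the relations

$$w_m\le\delta w_l\ \ (l\in J^-),\qquad u\le\delta,\qquad w_1\le\dots\le w_{j-2}\le\delta w_m \tag{4.7}$$

hold throughout it and at its end. They hold initially, because $w_m/w_l\le\beta/\alpha\le\delta$ and $w_{j-2}/w_m\le(1-c)^T$.

Assume (4.7). Normalize on $J^-$ together with whichever of $j-1$ and $m$ has the larger weight. By (4.1), every entry of $F$ is at most $K\delta$ in modulus, except the one that couples $j-1$ and $m$. Deleting the small entries leaves the span of

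$$x_l\ \ (l\in J^-)\qquad\text{and}\qquad\sqrt{1-t}\,x_{j-1}\pm\sqrt t\,x_m$$

for some $t\in[0,1]$. This subspace has smallest Ritz value $\lambda_{j-1}+\min(1,Dt)$ and block residual norm $D\sqrt{t(1-t)}$. Since $D\le3$,

$$\min(1,Dt)-D\sqrt{t(1-t)}\ \ge\ \min\Big(1-\frac D2,\ -\frac{\sqrt2-1}{2}D\Big)>-0.622.$$

Lemma 2.1(a) now yields (4.4) and

$$\lambda_{j-1}-0.63\le\sigma_k\le\lambda_j+2\Gamma\delta. \tag{4.8}$$

As $\lambda_{j-1}-\lambda_{j-2}=1/q\ge2/3$, the shift lies in the interval claimed in (ii).

By (4.8), the shift exceeds $\lambda_{j-2}$, and it is closer to $\lambda_l$ than to $\lambda_i$ whenever $j\le l<i$. This preserves the first two relations in (4.7) and the ordering in the third. Because $D>2$, a step multiplies $\alpha$ by at least $1+c$. So there are at most $C\ln(1/\delta)\le T$ such steps. Each multiplies $w_{j-2}/w_m$ by at most $3.63/0.03$. For $c_1$ small and $C_1$ large, it follows that

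$$w_{j-2}/w_m\le(1-c)^T\delta^{-C}\le e^{-c_1T}\le\delta.$$

This completes the induction. At the end, $w_{j-1},\dots,w_{m-1}$ are all at least $w_m/\delta$, while $w_i\le w_m$ for $i\ge m$. Together with the last display, this is state $(j-1,c_1T)$. $\square$

**Proof of Theorem 4.1.** Convergence follows from Theorem 3.1. By (4.3), the run starts in state $(n-s+1,\ln(1/\varepsilon))$. Let $T_*=C_2\ln(1/\delta)$ with $C_2$ large, and choose $C(q)$ so that Lemma 4.2 applies and gives $T_{n-s+1}\ge T_*$.

Suppose the run has reached a wait with index $j\ge s+1$ and length $T_j\ge T_*$. Each application of the lemma gives $T_{i-1}\ge c_1T_i/3$. For $C_2$ large, the lemma therefore applies to all the indices $j-1,\dots,j-s+1$.

Consider the ratio $w_{j-s}/w_j$. At the end of wait $j$ it is at most $e^{-\psi(T_j)}$. At the end of wait $j-s+1$ it exceeds $\delta$. All shifts in between lie in $[\lambda_{j-s}+cg_j,\lambda_j+g_j]$, so each step multiplies the ratio by at most a constant. Counting the steps,

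$$T_j+2(T_{j-1}+\dots+T_{j-s+1})\ge c\big(\psi(T_j)-\ln(1/\delta)\big).$$

For $C_2$ large, there is consequently an index $j'$ with $j-s+1\le j'<j$ and

$$T_{j'}\ge c_2\psi(T_j)\ge T_j. \tag{4.9}$$

Starting from $j=n-s+1$, this argument can be applied $h$ times.

In case (a), (4.9) says that $c_1c_2T$ is at least squared each time. We may assume that $c_2\le1$ and $c_1c_2T_*\ge2$. So some wait has length at least $2^{2^h}$.

In case (b), (4.9) and $3/2>\sqrt2$ give $T_{j'}/2\ge2^{T_j/2}$ for $T_*$ large. So some wait has length at least $\operatorname{tow}(h)$.

In both cases (4.4) holds from the start through the last step of that wait. $\square$

The starts covered by Theorem 4.1(b) include a nonempty open set for every pencil with spectrum (1.4) and $n\ge6$. For the test problem of [13] with $s=3$, the bound on this set is $\operatorname{tow}(48)$. With a suitable $B$, such starts are the typical ones.

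**Corollary 4.3.** *There is an absolute constant $C$ with the following property. For $n\ge6$ and $\varepsilon=n^{-C}$, let*

$$B=\operatorname{diag}(\varepsilon^2,\dots,\varepsilon^2,1,1,1),\qquad A=B\operatorname{diag}(1,\dots,n).$$

*Start from an $n\times3$ standard Gaussian matrix in these coordinates, and use rule (1.2) with $\omega=1$. Then $\theta_{k,i}\to i$ almost surely for $i=1,2,3$. With probability at least $1-1/n$, however,*

$$\theta_{k,1}>3/2\qquad\text{for all } k<\operatorname{tow}(\lfloor n/2\rfloor-2),$$

*while the unshifted iteration from the same start satisfies $|\theta_{k,i}-i|\le n^{O(1)}(3/4)^k$.*

**Proof.** Almost sure convergence follows from Corollary 3.3. In the eigenvector basis, the start has the weights (4.3) with $G$ Gaussian. The modulus of a minor of $G$ is a product of three independent chi variables, each with density at most 1, and its second moment is 6. It therefore lies outside $[t,1/t]$ with probability at most $3t^{1/3}+6t^2$.

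With $t=n^{-15}$, a union bound shows that $K=n^{30}$ is admissible with probability at least $1-1/n$. Then $\Gamma\le n^{32}$, and Theorem 4.1(b) applies. Without shifts, the basis normalized on $\{1,2,3\}$ has $|f_{il}|\le K\varepsilon^{-1}(3/4)^k$, and Lemma 2.1(a) gives the last assertion. $\square$

### 4.2. A randomized shift

We now show that Theorem 4.1(a) has the right form. Within class (2.1), randomizing the shift gives a doubly exponential upper bound.

**Theorem 4.4.** *Let the eigenvalues be simple and satisfy (1.3) with $s<n$. Let $\gamma>0$ be the least of the gaps and of the numbers $\lambda_{j+s-1}-2\lambda_j+\lambda_{j-1}$. Suppose the $s\times s$ minors of a basis of $\mathcal X_0$ are nonzero, with ratios of moduli at most $K$, and put $M=10+nL/\gamma+\ln K$. Draw each $\sigma_k$ uniformly from $[\theta_{k,1}-\|R_k\|,\theta_{k,1}]$. Then, with probability at least $0.9$,*

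$$\theta_{k,1}\le\lambda_1+\gamma/4\qquad\text{for all }k\ge M^{C^n},$$

*where $C$ is an absolute constant.*

**Proof.** The hypotheses force $s\ge2$. Start with all weights equal to 1, and put $\delta=\gamma/(8nKL)$, so that $\ln(1/\delta)\le M$. Let $\Omega=\ln(\max w_i/\min w_i)$. Let $\Lambda$ be the logarithm of the ratio of the $s$th to the $(s+1)$st largest weight.

Normalizing on the $s$ heaviest indices, we obtain from (4.1) and Lemma 2.1(b) that $\|R_k\|\ge\gamma e^{-\Lambda}/(n^2K^3)$. With probability at least $1-\pi^2/120>0.9$, every $\sigma_k$ has distance at least $\|R_k\|/(40n(k+1)^2)$ from the spectrum. We assume this from now on. Since $|\lambda_i-\sigma_k|\le2L$,

$$\text{step }k\text{ changes each }\ln(w_i/w_l)\text{ by at most }\Lambda+O(M+k). \tag{4.10}$$

*Progress.* Let $m\ge s$ be the least integer such that $w_i\le\delta w_l$ whenever $i>m$ and $i-s\le l<i$. For $i>m$, normalization on $\{i-s,\dots,i-1\}$ shows that row $i$ of $X_k$ has norm at most $\sqrt sK\delta$. Deleting these rows and applying Lemma 2.1(a) gives

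$$\sigma_k\le\theta_{k,1}\le\lambda_{m-s+1}+\gamma/4. \tag{4.11}$$

For $i\ge\max(m,s+1)$ and $i-s\le l<i$, the shift is thus at least $\gamma/4$ below the midpoint of $\lambda_l$ and $\lambda_i$. The step multiplies $w_i/w_l$ by at most $1-\gamma/(4L)$. Hence $m$ never increases. If $m>s$, it decreases within $O(M(\Omega+M))$ steps, where $\Omega$ is the current value. By (4.11), it suffices to bound the time at which $m=s$.

*Quiet steps.* Call a step *quiet* if $\Lambda\ge\ln(1/\delta)$. In that case let $J$ be the set of the $s$ heaviest indices, and call $j=\min J$ the index of the step. Lemma 2.1(a) gives $|\theta_{k,1}-\lambda_j|\le\gamma/4$ and $|\sigma_k-\lambda_j|\le\gamma/2$. So a quiet step changes $\ln(w_i/w_l)$ by at most $\ln(4L/\gamma)$ if $i,l\ne j$.

The indices of successive quiet steps cannot increase. To see this, keep $J$ fixed. As long as $w_i\le\delta w_j$ for all $i>j$ outside $J$, the column $z_j$ has Rayleigh quotient at most $\lambda_j+LnK^2\delta^2\le\lambda_j+\gamma/4$. The shift is then closer to $\lambda_j$ than to any larger eigenvalue, which preserves these inequalities. Thus $\theta_{k,1}\le\lambda_j+\gamma/4$ forever.

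*Counting.* Cut the run whenever $m$ decreases, and just before each quiet step with a new index. Before $m=s$ there are at most $2n$ pieces.

Consider a piece starting at time $t$, and put $U=M+t+\Omega$ at that time. The piece has $O(U^2)$ steps. Its quiet steps share one index $j$; if there are none, choose $j$ arbitrarily. Let $\Omega'$ be defined like $\Omega$, but with $w_j$ omitted.

Every step of the piece, quiet or not, increases $\Omega'$ by $O(U^2)$. Hence $\Omega'=O(U^4)$ throughout. At a quiet step $\Lambda\le\Omega'$, because $j\in J$ and $s\ge2$. At the other steps $\Lambda\le M$. By (4.10), $\Omega=O(U^6)$ at the end of the piece.

Each piece therefore raises $U$ to at most a fixed absolute power. Initially $U=M$, and the theorem follows. $\square$

In Theorem 4.1(a), fix $q$, take $G$ with polynomially bounded ratios of minors, and let $\varepsilon=\Gamma^{-C(q)}$. Then $M=e^{O(n)}$. On these examples, the best iteration count attainable in class (2.1) with $\omega=1$ is thus $2^{2^{\Theta(n)}}$.

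## 5. Conclusions

With exact inner solves, no locking and multiplicities at most $n-s$, almost everywhere convergence of trace minimization to the smallest eigenvalues survives the shift (1.2) exactly when the spectrum satisfies (1.3). The factor in front of the residual has no influence on this. The block size does, and for independent uniform eigenvalues it must be about $\log_2n$.

The global rate of the unshifted method does not survive. On our examples, at the least sufficient block size, shifts based on the first residual need a tower of exponentials. On those with $d<1$, no shift within one block residual norm below the Ritz value does better than doubly exponential.

These counts rest on components far below any working precision, so they are not predictions of floating point running times; see [9] for the effect of rounding when a shift is close to an eigenvalue. They show that a useful global bound for these strategies must draw on something we have left out, such as truncation of the inner solves, fresh random vectors, expanding subspaces or a block larger than $s_*$. Which of these suffices remains open.
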